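# A Short Proof of the 2-Approximation for b-Edge Cover by Matching Complements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khan, Pothen and Ferdous showed that their MCE and S-LSE algorithms return the same b-EDGE COVER, and that its weight is at most twice the minimum. We give a short, self-contained proof of this result, for nonnegative weights with ties broken by a fixed order on the edges. Every edge that MCE returns is among the $b(x)$ lightest edges at one of its endpoints $x$, and summing over the vertices gives the factor 2. The proof works directly with the proposals of the b-SUITOR algorithm, under any schedule. It needs neither an exchange with an optimal matching nor the equivalence of b-SUITOR and GREEDY. Equality of the two covers follows from one more lemma, by examining the heaviest edge on which the algorithms disagree.**

***Keywords*—b-EDGE COVER; b-MATCHING; Approximation Algorithms; Nearest Neighbor Graphs.**

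## I. INTRODUCTION

We consider two parallel approximation algorithms for the minimum weight b-EDGE COVER problem. The problem asks for a lightest set of edges that meets every vertex $v$ at least $b(v)$ times. A set of edges is such a cover exactly when its complement is a $b'$-MATCHING, that is, meets every $v$ at most $b'(v)=\deg(v)-b(v)$ times. Complementation preserves optimality, but in general it does not preserve approximation ratios.

Khan, Pothen and Ferdous [6] showed that the matching found by the b-SUITOR algorithm nevertheless has a good complement. The resulting matching complement edge cover (MCE) algorithm is a 2-approximation [6, Theorem 5.2]. A second algorithm, S-LSE, selects locally lightest edges and then prunes them, and it returns the same cover [6, Theorem 5.9].

Their proof of the ratio first replaces b-SUITOR by the GREEDY algorithm, using an equivalence theorem from [7]. It then invokes the local dominance of greedy edges. Finally it exchanges edges with an optimal $b'$-MATCHING, which requires charging the missed optimal edges to greedy edges outside the optimum, at most two to each. The equality of the covers takes five further lemmas on their symmetric difference.

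Our proof has none of these steps. We observe that b-SUITOR leaves an edge unmatched only if some endpoint $x$ has $b'(x)$ heavier edges. Such an edge is one of the $b(x)$ lightest at $x$, and every cover spends at least the weight of those $b(x)$ edges at $x$. Each of the two theorems needs one short lemma, and no outside result is used.

Section II fixes notation and discusses earlier work. Section III states the algorithms, Section IV proves the two theorems, and Section V concludes.

## II. BACKGROUND

Let $G=(V,E)$ be a finite simple graph with edge weights $w\ge 0$. The demands are integers with $0\le b(v)\le\deg(v)$, so that a cover exists. We fix a total order on the edges that agrees with $w$ and breaks its ties. Both algorithms use this order, and the words *heavier* and *lighter* refer to it.

Let $E(v)$ be the set of edges incident on $v$, and let $L(v)$ consist of the $b(v)$ lightest of them. Since $b(v)+b'(v)=\deg(v)$, an edge $e\in E(v)$ satisfies

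$$e\in L(v)\iff \text{at least } b'(v) \text{ edges of } E(v) \text{ are heavier than } e. \tag{1}$$

The union of the sets $L(v)$ is the $b$-nearest neighbor graph. It is known to be a 2-approximate cover; see Ferdous, Pothen and Khan [3], the survey [10], and [6, Section II]. The summation in (2) below is the standard argument for that fact. Our contribution is a direct reduction of the MCE guarantee to this argument, together with a short proof that the two covers coincide. We have not compared against the full texts of [3] and [10], and we claim no priority for the fact that the MCE cover lies in the nearest neighbor graph.

The b-SUITOR algorithm [7] generalizes the SUITOR algorithm of Manne and Halappanavar [8]. Manne et al. [9] relate such algorithms to stable marriage, and Lemma 4.1 adapts the stability argument of Gale and Shapley [4]. Assigning a rejected edge to an endpoint filled by heavier edges is common in analyses of greedy matching, e.g., [2]. The choice of a heaviest counterexample in Theorem 4.4 is the usual way to prove uniqueness of a stable matching when the pairs have a strict global ranking; see [1] for that setting. Huang and Pettie [5] transfer approximation guarantees from matchings to their complements by a different method, approximate complementary slackness.

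## III. THE TWO ALGORITHMS

### A. MCE

The b-SUITOR algorithm, run with capacities $b'$, maintains a set of *proposals*. An edge $(u,v)$ may carry the proposal $u\to v$, the proposal $v\to u$, both, or neither. Each vertex $v$ has at most $b'(v)$ incoming and at most $b'(v)$ outgoing proposals.

We call $v$ *closed* to an edge $e\in E(v)$ if it has $b'(v)$ incoming proposals on edges heavier than $e$. A neighbor $v$ is *eligible* for $u$ if $u\to v$ is absent and $v$ is not closed to $(u,v)$.

**Algorithm 1** MCE$(G,w,b)$

```
start with no proposals
while some u with fewer than b'(u) outgoing proposals
        has an eligible neighbor do
    choose any such u
    let v be its eligible neighbor with (u,v) heaviest
    add the proposal u → v
    if v has more than b'(v) incoming proposals then
        annul the lightest of them
return C_m = the edges that do not carry both proposals
```

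The output is that of [6, Algorithm 4]: the union, over all $v$, of the edges joining $v$ to neighbors that are not its suitors.

A vertex gives up an incoming proposal only in exchange for a heavier one, and it gives up its lightest. Hence:

**(P)** *A vertex that is closed to an edge stays closed to it. Annulling $u\to v$ leaves $v$ closed to $(u,v)$.*

In particular, an ineligible neighbor never becomes eligible again. No proposal is made twice, so the algorithm terminates.

The free choice of $u$ covers both the recursive and the multi-threaded versions in [6]. In the latter, a thread rechecks eligibility and proposes while holding a lock, so we may order the proposals by the time they take effect. The neighbors that the thread passed over are still ineligible at that time, by (P).

### B. S-LSE

Given an edge set $C$, a vertex $v$ is *satisfied* if it meets at least $b(v)$ edges of $C$. An edge of $C$ is *redundant* if each of its endpoints $v$ meets more than $b(v)$ edges of $C$. The algorithm of [6, Section III-A] has a selection phase and a removal phase.

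**Algorithm 2** S-LSE$(G,w,b)$

```
R = E;  C = ∅
while some vertex is not satisfied do                  (selection)
    move from R to C every edge that is lighter
        than all adjacent edges of R
    discard from R every edge with both endpoints satisfied
while C has a redundant edge do                        (removal)
    delete from C every redundant edge that is heavier
        than all adjacent redundant edges
return C_l = C
```

An unsatisfied vertex still has an edge in $R$, so each selection round moves at least the lightest edge of $R$. Each removal round deletes at least the heaviest redundant edge. Hence the algorithm terminates. The edges deleted in one round share no endpoint, so $C_l$ is a b-EDGE COVER.

## IV. APPROXIMATION BOUNDS

We first bound the weight of the MCE cover, and then show that S-LSE finds the same cover.

*Lemma 4.1:* When MCE stops, every edge $e\in C_m$ has an endpoint $x$ at which $b'(x)$ edges heavier than $e$ each carry a proposal.

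*Proof:* Write $e=(u,v)$, where $u\to v$ is absent at the end. If $v$ is then closed to $e$, take $x=v$. Otherwise, by (P), $v$ was never closed to $e$ and $u\to v$ was never made. Thus $v$ was eligible for $u$ throughout, so $u$ proposed only along edges heavier than $e$. Since the algorithm stopped with $v$ still eligible, $u$ has $b'(u)$ outgoing proposals. Take $x=u$. ■

*Theorem 4.2:* For nonnegative weights, a fixed tie-breaking order, and any schedule of proposals, MCE returns a b-EDGE COVER of weight at most twice the minimum.

*Proof:* At most $b'(v)$ edges carry a proposal into $v$, so at least $b(v)$ edges at $v$ belong to $C_m$. Hence $C_m$ is a cover. By Lemma 4.1 and (1), each of its edges lies in some $L(x)$. An optimal cover $C_{opt}$ has at least $b(x)$ edges at every $x$, and $L(x)$ is the lightest choice of that many. Therefore

$$w(C_m)\;\le\;\sum_{x\in V} w(L(x))\;\le\;\sum_{x\in V} w\bigl(C_{opt}\cap E(x)\bigr)\;=\;2\,w(C_{opt}). \tag{2}$$

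■

The same bound holds for the complement of the GREEDY $b'$-MATCHING, and there no lemma is needed. GREEDY scans the edges from heaviest to lightest, and it rejects an edge only when some endpoint $x$ already has $b'(x)$ matched edges. Those edges are heavier, so (1) and (2) apply at once.

We turn to S-LSE, for which we need a counterpart of Lemma 4.1.

*Lemma 4.3:* Every edge $e\in C_l$ has an endpoint $x$ at which $b'(x)$ edges heavier than $e$ lie outside $C_l$.

*Proof:* Until a vertex $v$ is satisfied, none of its edges is discarded, and they enter $C$ one at a time, lightest first. Hence $C$ contains every $L(v)$ when the removal phase begins.

Consider the first moment of that phase, possibly its start, at which $e$ is not redundant. Some endpoint $x$ of $e$ then has exactly $b(x)$ edges in $C$, and it loses none of them afterwards. In all earlier removal rounds $e$ was redundant, which prevented the deletion of any lighter adjacent edge. Thus no edge at $x$ lighter than $e$ is ever deleted.

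It follows that $e\in L(x)$. Otherwise all edges of $L(x)$ would be lighter than $e$ and would survive, giving $x$ at least $b(x)+1$ edges in $C_l$. Consequently every edge at $x$ lighter than $e$ lies in $L(x)$ and survives. The $b'(x)$ edges at $x$ outside $C_l$ are therefore all heavier than $e$. ■

*Theorem 4.4:* If S-LSE and MCE use the same tie-breaking order, then $C_l=C_m$ for every schedule of proposals. Hence, for nonnegative weights, S-LSE is also a 2-approximation algorithm for b-EDGE COVER.

*Proof:* We claim that when MCE stops, each edge in $C_l$ carries no proposal and each edge outside $C_l$ carries both. Suppose not, and let $e$ be the heaviest counterexample.

If $e\in C_l$, Lemma 4.3 gives an endpoint $x$ with $b'(x)$ heavier edges outside $C_l$. By the choice of $e$, each of these carries both proposals. They exhaust the incoming and outgoing capacity of $x$, so $e$ carries no proposal, a contradiction.

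If $e\notin C_l$, then $e$ lacks a proposal, so $e\in C_m$. Lemma 4.1 gives an endpoint $x$ with $b'(x)$ heavier edges that carry proposals. By the choice of $e$, these lie outside $C_l$. Together with $e$ they make $b'(x)+1$ edges at $x$ outside $C_l$, which is impossible for a cover.

This proves the claim, and so $C_l=C_m$. The ratio follows from Theorem 4.2. ■

The claim also shows that all final proposals are mutual, so they define a $b'$-MATCHING whose complement is $C_m$. Since $C_m=C_l$, the MCE cover has no redundant edges and does not depend on the schedule.

## V. CONCLUSIONS

We have proved the 2-approximation guarantee and the equality of the MCE and S-LSE covers directly from the rules of the two algorithms. The guarantee rests on one local property: each unmatched edge has an endpoint $x$ with $b'(x)$ heavier edges. By (1) and (2), every $b'$-MATCHING with this property has a 2-approximate complement, however it is computed.

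## REFERENCES

[1] D. J. Abraham, A. Levavi, D. F. Manlove, and G. O'Malley, *The stable roommates problem with globally ranked pairs*, Internet Mathematics, 5 (2008), pp. 493–515.

[2] G. Anegg, H. Angelidakis, and R. Zenklusen, *Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture*. arXiv:2009.00697, 2020.

[3] S M Ferdous, A. Pothen, and A. Khan, *New approximation algorithms for minimum weighted edge cover*, in Proceedings of the SIAM Workshop on Combinatorial Scientific Computing, 2018.

[4] D. Gale and L. S. Shapley, *College admissions and the stability of marriage*, American Mathematical Monthly, 69 (1962), pp. 9–15.

[5] D. Huang and S. Pettie, *Approximate generalized matching: f-factors and f-edge covers*. arXiv:1706.05761, 2017.

[6] A. Khan, A. Pothen, and S M Ferdous, *Parallel algorithms through approximation: b-edge cover*, in IPDPS, 2018.

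[7] A. Khan, A. Pothen, M. M. A. Patwary, N. R. Satish, N. Sundaram, F. Manne, M. Halappanavar, and P. Dubey, *Efficient approximation algorithms for weighted b-matching*, SIAM Journal on Scientific Computing, 38 (2016), pp. S593–S619.

[8] F. Manne and M. Halappanavar, *New effective multithreaded matching algorithms*, in IPDPS, 2014, pp. 519–528.

[9] F. Manne, M. Naim, H. Lerring, and M. Halappanavar, *On stable marriages and greedy matchings*, in Proceedings of the SIAM Workshop on Combinatorial Scientific Computing, 2016, pp. 92–101.

[10] A. Pothen, S M Ferdous, and F. Manne, *Approximation algorithms in combinatorial scientific computing*, Acta Numerica, 28 (2019), pp. 541–633.
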